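# Is Pure Exploitation Sufficient in Exogenous MDPs with Censored Inputs?

Claude

*Autonomous unpublished manuscript*

## Abstract

When the inputs of an exogenous MDP (Exo-MDP) are fully observed, the data do not depend on the actions. Liang et al. (2026) use this fact to bound the regret of greedy learning. It fails in many applications: a retailer sees sales, and what sales reveal about demand depends on the stock. We prove that greedy learning still succeeds if the return is concave in the actions and the feedback reveals its one-sided derivatives at the actions taken. For concave problems, this feedback condition is exactly what rules out self-confirming mistakes.

With $K$ episodes, hidden inputs in a set $\Xi$, and an observed signal in a set $Z$ that governs the next input, the minimax regret at a fixed horizon is $\widetilde\Theta(\min\{\sqrt{|Z||\Xi|K},\,|Z|^{1/4}K^{3/4}\})$. Pure exploitation attains it. In lost-sales inventory control with any lead time, planning with the plain Kaplan–Meier estimate has regret $\widetilde O(\sqrt K)$ against the optimal policy. For a single stock with arbitrary contexts, greedy recursive least squares has regret $\widetilde O(H^2\sqrt{dK})$ at horizon $H$, provided only the optimal marginal value is linear in $d$ features.

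## 1 Introduction

In an Exo-MDP, known dynamics are driven by random inputs that the controller cannot influence. Liang et al. (2026) study Pure Exploitation Learning (PEL) in this model: estimate, act optimally for the estimate, and repeat. Their regret decomposition has two terms, the estimation error along the learner's trajectory and the error along a counterfactual optimal trajectory. They can control the second term because every input is observed, whatever the learner does.

Their leading example, inventory control with lost sales, usually lacks this property. Demand above the stock level is not recorded. A wrong model can then recommend a policy whose data never contradict it, which is the classical failure of certainty equivalence (Borkar & Varaiya, 1979). Liang et al. show that greedy learning fails with bandit feedback, and they leave partially observed inputs open. This is the case in which exploration could actually buy information, so we ask:

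> *When actions determine what is seen of the exogenous process, can a learner that never explores still be optimal?*

### Our Contributions

**An on-policy inequality.** Under concavity and marginal feedback, the counterfactual term is unnecessary. The loss of a greedy policy is bounded by the model's error in predicting that policy's own observations (Theorem 1). Hence a good forecaster is a good controller, with no coverage, gap or diversity condition (Theorem 2).

**Minimax optimality.** We determine the minimax regret for tabular inputs up to horizon and logarithmic factors, and show that PEL attains it (Theorem 3). One branch of the bound is logarithmic in $|\Xi|$. This gives polynomial regret for many products with jointly distributed, censored demands.

**Lost sales with lead times.** The Kaplan–Meier plug-in policy competes with the optimal policy at rate $\widetilde O(\sqrt K)$ (Theorem 4). The bound does not depend on the lead time and is polylogarithmic in the number of demand levels.

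**Where exploitation stops working.** Our feedback condition is necessary for concave problems, and none of the structural conditions can be dropped (Propositions 1 and 2). When they hold, optimism and Thompson sampling can need exponentially more episodes than PEL (Proposition 3).

**Linear function approximation.** For a single stock we give a model-free PEL algorithm (Theorem 5). It needs no anchors or Bellman closure, and its regret does not depend on the size of the exogenous space.

**Paper organization.** Sections 2 and 3 give the background and the model. Section 4 treats model-based learning, and Section 5 treats linear approximation. All proofs are in the appendices.

## 2 Related work

**Exo-MDPs.** Sinclair et al. (2023), Liang et al. (2026) and Maran et al. (2026) assume observed inputs. For hidden independent inputs, Wan et al. (2024) use optimism to obtain regret of order $|\Xi|\sqrt K$, up to horizon and logarithmic factors, and show that this order is unavoidable in general. In our class, greedy learning achieves $\sqrt{|\Xi|K}$ or better.

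**Censored demand.** Huh & Rusmevichientong (2009) exploit the fact that sales reveal the newsvendor gradient. Huh et al. (2011) prove convergence of Kaplan–Meier newsvendor policies. Besbes & Muharremoglu (2013) show that a lost-sales indicator removes the need for active exploration in the discrete newsvendor. These single-period results are the closest precedents for our feedback condition.

With lead times, square-root regret is known against base-stock-type policies, in a setting without resets (Zhang et al., 2020; Agrawal & Jia, 2022; Lyu et al., 2024). Our setting is episodic, and our benchmark is the unrestricted optimum.

**Greedy learning.** Nascimento & Powell (2009, 2013) prove asymptotic convergence of pure exploitation by learning the slopes of concave value functions. Section 5 follows their idea and adds features and a rate. Slivkins et al. (2025) characterize the success of greedy structured bandits by self-identifiability; see also arXiv:2612.30808. Theorem 1 derives a quantitative property of this kind from concavity. Related first-order arguments, for other purposes, appear in Rockafellar & Wets (1976), Brown & Smith (2014) and Bhandari & Russo (2024).

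## 3 Preliminaries and problem setting

**Notation.** Norms are Euclidean unless marked. We write $Pg$ for the mean of $g$ under $P$, and $\partial F(a;v)=\lim_{t\downarrow0}(F(a+tv)-F(a))/t$. The letter $C$ denotes absolute constants.

**Exo-MDPs with censored inputs.** An episode starts at a fixed state $x_1$ and has $H$ steps. At step $h$ the learner picks $a_h$ from a compact convex set $\mathcal A$ in a Euclidean space, of diameter at most $D$. An input $\xi_h$ is then drawn from a finite set $\Xi$. The reward, next state and observation are
$$r_h(x_h,a_h,\xi_h),\qquad x_{h+1}=f_h(x_h,a_h,\xi_h),\qquad o_h=O_h(x_h,a_h,\xi_h).$$
The maps $r_h,f_h,O_h$ are known, and the learner sees only $o_h$.

The observation includes $x_{h+1}$ and a *public signal* $z_h\in Z$, which is a known step-dependent function of $\xi_h$, such as a price or a forecast. Write $\zeta_h=(z_1,\dots,z_{h-1})$. Given the past, $\xi_h$ has an unknown law $P_h(\cdot\mid\zeta_h)$. Thus dependence across time passes through the public signals. Taking $z_h=\xi_h$ gives the fully observed model.

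**Online learning.** Let $J(\pi)$ be the expected total reward of $\pi$. By dynamic programming, some policy $\pi^\star$ depending only on $(h,x_h,\zeta_h)$ is optimal even among policies that see all past inputs. Over $K$ independent episodes, the regret is
$$\mathrm{CR}(K)=\mathbb E\sum_{k=1}^K\big[J(\pi^\star)-J(\hat\pi^k)\big].$$
A deterministic policy is *greedy* for a model $\hat P$ if it maximizes the model's optimal action value at every $(h,x_h,\zeta_h)$. Ties may be broken in any way. In Section 4, a PEL algorithm plays a greedy policy for its current estimate in every episode.

**Structure.** Let $R(\mathbf a,\boldsymbol\xi)$ be the total reward of the action sequence $\mathbf a$ on the input sequence $\boldsymbol\xi$.

**Assumption 1 (Concavity).** Each $R(\cdot,\boldsymbol\xi)$ is concave on $\mathcal A^H$, and $|R(\mathbf a,\boldsymbol\xi)-R(\mathbf a',\boldsymbol\xi)|\le G\sum_h\|a_h-a_h'\|$.

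**Assumption 2 (Marginal feedback).** If $\boldsymbol\xi$ and $\boldsymbol\xi'$ give the same observations under $\mathbf a$, then $\partial R(\mathbf a,\boldsymbol\xi;v)=\partial R(\mathbf a,\boldsymbol\xi';v)$ for all $v\in\mathcal A^H-\mathbf a$.

So the learner can tell, after the episode, what an infinitesimal change in its actions would have earned. It may be unable to evaluate any other policy.

**Example 1 (Lost sales).** Orders $a_h\in[0,D]$ arrive after $L\ge0$ periods, and $\xi_h\ge0$ is demand. Let $s_j=a_1+\dots+a_j$, with $s_j=s_0=0$ for $j\le0$. With price $p$, unit cost $c$ and holding cost $\eta$, cumulative sales and profit are
$$\sigma_0=0,\quad \sigma_h=\min\{s_{h-L},\,\sigma_{h-1}+\xi_h\},\qquad R=p\sigma_H-cs_H-\eta\sum_h(s_{h-L}-\sigma_h).\tag{1}$$
The state consists of the stock and the outstanding orders. The stock facing demand is $y_h=s_{h-L}-\sigma_{h-1}$. The retailer sees the sales $\min\{y_h,\xi_h\}$ and the flag $\mathbb I\{\xi_h>y_h\}$.

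Each $\sigma_h$ is a minimum of affine functions of $\mathbf a$, so Assumption 1 holds with $G=p+c+2H\eta$. The derivatives of (1) depend only on the signs of the differences $\xi_h-y_h$. These are observed, so Assumption 2 holds. The same argument covers several products with a joint convex constraint on orders.

## 4 Pure Exploitation Learning with censored inputs

### 4.1 Warm-up: one step

Let $H=1$, let $r$ be smooth, and let $a$ be greedy for $\hat P$. Concavity and first-order optimality in the model give
$$Pr(a^\star,\cdot)-Pr(a,\cdot)\le\langle P\nabla r(a,\cdot),a^\star-a\rangle\le\langle(P-\hat P)\nabla r(a,\cdot),a^\star-a\rangle .$$
The last expression is an error in predicting an observed quantity.

For $H>1$, the optimal policy visits other states, and its actions depend on inputs the learner never saw. The next theorem shows that these unknown actions affect only the direction of differentiation.

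### 4.2 General Exo-MDPs

Let $\mathrm{TV}_h$ be the total variation distance between the laws of $O_h(x_h,a_h,\xi)$ under $P_h(\cdot\mid\zeta_h)$ and $\hat P_h(\cdot\mid\zeta_h)$.

**Theorem 1 (On-policy inequality).** Under Assumptions 1 and 2, every model $\hat P$ and every greedy policy $\hat\pi$ for it satisfy
$$J(\pi^\star)-J(\hat\pi)\le 2GDH\sum_{h=1}^H\mathbb E^{\hat\pi}_P[\mathrm{TV}_h].$$

A model that produces a poor policy is therefore contradicted by that policy's own data.

To turn this into an algorithm, suppose $P_h$ lies in a known class $\mathcal P_h$. For each $h$, start from the uniform prior on $\mathcal P_h$ and update it with the likelihood of each step-$h$ observation. *Mean-PE* plays greedily for the posterior means of the $H$ kernels.

**Theorem 2.** Under Assumptions 1 and 2, Mean-PE has
$$\mathrm{CR}(K)\le GDH^2\sqrt{2K\Gamma}.$$
Here $\Gamma=\max_h\log|\mathcal P_h|$ for finite classes, and $\Gamma=1+d\log(K+1)$ for compact convex classes of dimension at most $d$.

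### 4.3 Tabular Exo-MDPs

Now let $P_h$ be an arbitrary kernel that depends on the last signal $z_{h-1}$, with $|Z|\le|\Xi|$ and $|\Xi|\ge2$. When $\Xi$ is large, predicting the whole observation is wasteful. It suffices to predict one observable vector $m_h(\xi)$ of marginal values, which the model itself supplies (Lemma 2).

*EG-PE* starts from uniform rows and plays greedily. After each episode it updates the visited row at each step by
$$\hat P_h(\xi)\ \leftarrow\ \text{const}\cdot\hat P_h(\xi)\exp\!\big(\gamma\langle m_h(\xi),\,m_h(\xi_h)-\hat P_hm_h\rangle\big).\tag{2}$$
This is exponentiated gradient descent on squared prediction error (Kivinen & Warmuth, 1997).

**Theorem 3 (Minimax regret).**

(a) Under Assumptions 1 and 2, running whichever of Mean-PE and EG-PE has the smaller bound gives
$$\mathrm{CR}(K)\le2GDH^2\min\Big\{\sqrt{|Z||\Xi|K\log(eK+e)},\ \big(|Z|\log|\Xi|\big)^{1/4}K^{3/4}\Big\}.$$

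(b) Let $K\ge4|Z|\log(2|Z|)$. There is a problem satisfying both assumptions, with $H=3$, $G=1$ and $D=2$, in which every algorithm has, for some $P$,
$$\mathrm{CR}(K)\ge C^{-1}\min\Big\{\sqrt{|Z||\Xi|K},\ \big(|Z|/\log(2K)\big)^{1/4}K^{3/4}\Big\}.$$

For $n$ products with demands in $\{0,\dots,M\}$, we have $\log|\Xi|=n\log(M+1)$. The regret is then polynomial in $n$ under any dependence across products.

### 4.4 Lost sales and the Kaplan–Meier estimator

Consider Example 1 with independent demands on a finite grid $\Xi\subset[0,\infty)$. Each period may have its own law.

Fix a period $h$. An episode *reaches* $u\in\Xi$ if $\min\{y_h,\xi_h\}\ge u$, in which case the retailer knows whether $\xi_h=u$. Let $n(u)$ count the earlier episodes that reached $u$, and let $b(u)$ count those among them with demand $u$. The estimate of Kaplan & Meier (1958) is
$$\hat P_h(\xi>t)=\prod_{u\le t}(1-\hat\lambda(u)),\qquad\hat\lambda(u)=b(u)/n(u).$$
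Where $n(u)=0$, use any fixed default $\hat\lambda(u)=\lambda_0(u)\in[0,1]$ with $\lambda_0(\max\Xi)=1$. Put $\Lambda_0=\sum_u\lambda_0(u)$. The hazards of the uniform law give $\Lambda_0\le1+\log|\Xi|$, so the default need not be optimistic.

**Theorem 4.** For every lead time, playing greedily for these estimates gives
$$\mathrm{CR}(K)\le C\,GDH^2\big(\sqrt K\,\log^{3/2}(2K|\Xi|)+\Lambda_0\big).$$

The proof has two further ingredients. Marginal values have bounded variation in demand, even at kinks. Also, the Kaplan–Meier error below the current stock is small on average, under any adaptive choice of stock levels.

### 4.5 Impossibility results

Call $(P,\hat P)$ a *trap* if some greedy policy for $\hat P$ is suboptimal under $P$, although its observations have the same law under both models.

**Proposition 1.** Under Assumption 1, Assumption 2 holds if and only if there is no trap for any rewards of the form $r_h(x,a,\xi)-\langle c_h,a\rangle$.

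This accounts for the bandit counterexample of Liang et al. (2026). Expected reward is linear in the mixing weights, but pulling one arm hides the derivative toward another.

**Proposition 2.** Mean-PE with two candidate models can have linear regret in an inventory problem after any one of these changes:

1. the flag is removed;
2. a fixed ordering cost is added;
3. demand depends on the censored previous demand, and planning is optimal for the resulting partially observed model.

When the assumptions do hold, standard exploration can be far worse than none.

**Proposition 3.** There is a problem satisfying Assumptions 1 and 2, with $N$ candidate models, in which Mean-PE has regret at most $4\sqrt{K\log N}$. In it, any algorithm that always plays an optimal policy of some candidate has worst-case regret at least $\min\{K,\lfloor N/2\rfloor\}$.

Such algorithms include model-based optimism, Thompson sampling and greedy maximum likelihood.

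## 5 Linear Function Approximation

The algorithms of Section 4 plan exactly in a model. For a single stock we can dispense with the model and allow arbitrary measurable input spaces.

At step $h$ the learner sees the stock $x\in[0,M]$ and a context $\zeta$. It trades to a level $y\in[0,M]$ and earns $r_h(y-x,\zeta)$. The function $r_h(\cdot,\zeta)$ is concave on a closed interval of allowed trades that contains $0$.

Demand $\xi>0$ and the next context $\zeta'$ are then drawn from an unknown law given $\zeta$. The learner earns $p\min\{y,\xi\}-\eta(y-\xi)^+$ and keeps $(y-\xi)^+$. It sees the sales, the flag and $\zeta'$.

Let $V_h(x,\zeta)$ and $V_h^a(y,\zeta)$ be the optimal values before and after the trade, with $V_{H+1}=0$. Writing $\partial_\pm$ for one-sided derivatives, define the optimal marginal value
$$\mu_h(y,\zeta)=\mathbb E\big[p\,\mathbb I\{\xi>y\}+\big(\partial_+V_{h+1}(y-\xi,\zeta')-\eta\big)\mathbb I\{\xi\le y\}\ \big|\ \zeta\big].\tag{3}$$

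**Assumption 3.** Each $V_h^a(\cdot,\zeta)$ is concave. There are known features $\phi_h(y,\zeta)\in\mathbb R^d$ of norm at most $1$, and unknown vectors $w_h$, with $|\mu_h-\phi_h^\top w_h|\le\varepsilon$ everywhere. Both $\mu_h$ and $\phi_h$ are continuous in $y$. The numbers $\|w_h\|$, $p$, $\eta$ and the Lipschitz constant of $r_h(\cdot,\zeta)$ are at most $B$.

Only the optimal marginal value has to be representable.

### 5.1 Algorithm

An extra unit of stock can either replace part of the trade or be kept. For $x<M$ and a marginal value $\mu$, its worth is
$$v_h(x,y,\zeta,\mu)=\max\{-\partial_-r_h(y-x,\zeta),\ \mu\}.\tag{4}$$
The first entry is omitted if $y-x$ is the smallest allowed trade, and the second is omitted if $y=M$. At least one entry remains.

**Algorithm 1 (Marginal-PE).** Initialize $\hat w_h=0$ and $A_h=I$. In each episode:

1. For $h=1,\dots,H$, choose a feasible $y_h$ maximizing $r_h(y-x_h,\zeta_h)+\int_0^y\phi_h(t,\zeta_h)^\top\hat w_h\,dt$. Record $\varphi_h=\phi_h(y_h,\zeta_h)$ and $\hat\mu_h=\varphi_h^\top\hat w_h$.
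2. For $2\le h\le H$, set $\hat v_h=v_h(x_h,y_h,\zeta_h,\hat\mu_h)$, and set $\hat v_{H+1}=0$.
3. Set $Y_h=p$ if $\xi_h>y_h$, and $Y_h=\hat v_{h+1}-\eta$ otherwise.
4. Update $A_h\leftarrow A_h+\varphi_h\varphi_h^\top$. Replace $\hat w_h$ by the projection, in the $A_h$-norm, of
$$\hat w_h+(H+1)A_h^{-1}\varphi_h(Y_h-\hat\mu_h)$$
onto the ball $\|w\|\le B$.

In step 1, any point satisfying the first-order optimality condition is enough. Step 4 is an online Newton step (Hazan et al., 2007). Its gain $H+1$ plays the role of the enlarged step size of Jin et al. (2018).

### 5.2 Regret Analysis

**Theorem 5.** Under Assumption 3, Marginal-PE has
$$\mathrm{CR}(K)\le C\,MH^2\big(B\sqrt{dK\log(1+K)}+\varepsilon K\big).$$

The key fact is that the error in $\hat v_h$ is at most the error in $\hat\mu_h$ at the level the learner itself chose. Errors at unvisited levels never enter the targets.

## 6 Conclusion

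Pure exploitation does not require action-independent data. In concave Exo-MDPs it is enough to observe the marginal effect of one's own decisions, and greedy learning is then minimax optimal up to horizon and logarithmic factors.

We have not optimized the dependence on $H$, and the results of Section 4 do not bound the cost of planning. It remains open to extend Theorem 4 to a single trajectory without resets.

## A Proofs of Theorems 1 and 2

Fix $\hat P$ and a greedy policy $\hat\pi$. Set $W_H=R$ and define, backward in $h$,
$$U_h(a_{\le h},\xi_{<h})=\sum_\xi\hat P_h(\xi\mid\zeta_h)\,W_h(a_{\le h},\xi_{<h},\xi),\qquad W_{h-1}=\max_{a_h\in\mathcal A}U_h .$$
These functions inherit concavity and the Lipschitz bound from $R$. Also, $W_h$ is the reward collected through step $h$ plus the model's optimal value at $(x_{h+1},\zeta_{h+1})$. Hence the greedy action maximizes $U_h$, including after histories that have probability zero in the model.

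Below, derivatives are taken at the actions that $\hat\pi$ plays on the given inputs, and we display only the direction.

**Lemma 1.** For every feasible direction $v$,
$$\partial W_{h-1}(v)=\sup\{\partial U_h(v,u):u\in\operatorname{cone}(\mathcal A-a_h)\}.\tag{5}$$
Moreover, the function $\partial W_h(\cdot)$ depends on $\xi_{\le h}$ only through $o_{\le h}$.

*Proof.* For small $t\ge0$ we have $W_{h-1}(a_{<h}+tv)\ge U_h(a_{<h}+tv,a_h+tu)$, with equality at $t=0$. This gives "$\ge$".

Conversely, let $a'$ maximize $U_h(a_{<h}+tv,\cdot)$. By concavity,
$$W_{h-1}(a_{<h}+tv)-W_{h-1}(a_{<h})\le t\,\partial U_h\big(v,(a'-a_h)/t\big).$$
Dividing by $t$ gives "$\le$".

The second claim is Assumption 2 when $h=H$. Suppose it holds at $h$, and take two prefixes $\xi_{<h},\xi'_{<h}$ with the same observations. They have the same $a_{\le h}$, $x_h$ and $\zeta_h$. Appending the same input $\xi$ to both gives the same $o_h$, and hence the same $\partial W_h$. Averaging over $\xi$ shows that they have the same $\partial U_h$. By (5), they have the same $\partial W_{h-1}$. ∎

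**Proof of Theorem 1.** Run $\hat\pi$ and $\pi^\star$ on the same inputs $\boldsymbol\xi\sim P$. Call their actions $\mathbf a$ and $\mathbf a^\star$, and put $v=\mathbf a^\star-\mathbf a$. Both $a_{\le h}$ and $v_{\le h}$ are determined by $\xi_{<h}$. Define
$$\Delta_h(\xi)=\partial W_h(a_{\le h},\xi_{<h},\xi;\,v_{\le h}),\qquad T_h=\Delta_h(\xi_h),\qquad T_0=0 .$$
By (5), $\hat P_h\Delta_h=\partial U_h(v_{\le h})\le T_{h-1}$. Therefore
$$\mathbb E[T_h\mid\xi_{<h}]\le T_{h-1}+(P_h-\hat P_h)\Delta_h .$$
Concavity gives $R(\mathbf a^\star,\boldsymbol\xi)-R(\mathbf a,\boldsymbol\xi)\le T_H$. Taking expectations and summing,
$$J(\pi^\star)-J(\hat\pi)\le\sum_h\mathbb E\big[(P_h-\hat P_h)\Delta_h\big].\tag{6}$$
Given $\xi_{<h}$, Lemma 1 shows that $\Delta_h(\xi)$ is a function of $O_h(x_h,a_h,\xi)$. Since $|\Delta_h|\le GDH$, the $h$-th term is at most $2GDH\,\mathbb E[\mathrm{TV}_h]$. ∎

**Proof of Theorem 2.** We use the standard mixture bound for logarithmic loss (Cesa-Bianchi & Lugosi, 2006). Fix $h$. Let $p_k$ and $\hat p_k$ be the true and predicted conditional probabilities of the step-$h$ observation in episode $k$. By Bayes' rule, $\prod_k\hat p_k$ is the prior average of the likelihood.

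For a finite class, this average is at least $\prod_kp_k/|\mathcal P_h|$. For a convex class, put $t=1/(K+1)$. The set $(1-t)P_h+t\mathcal P_h$ has prior mass at least $t^d$, and each of its members has likelihood at least $(1-t)^K\prod_kp_k\ge e^{-1}\prod_kp_k$.

In both cases $\sum_k\log(p_k/\hat p_k)\le\Gamma$. Taking expectations and applying Pinsker's inequality gives $\sum_k\mathbb E[(\mathrm{TV}_h^k)^2]\le\Gamma/2$. Theorem 1 and Cauchy–Schwarz finish the proof. ∎

## B Proof of Theorem 3

### B.1 Upper bound

The first bound is Theorem 2 with $d=|Z|(|\Xi|-1)$. For the second, we replace $\Delta_h$ by a function that is linear in the unknown direction.

Let $\mathcal G(\mathbf a,\boldsymbol\xi)$ be the set of $g=(g_1,\dots,g_H)$ such that $\|g_h\|\le G$ for every $h$ and $\langle g,v\rangle\ge\partial R(\mathbf a,\boldsymbol\xi;v)$ for all $v\in\mathcal A^H-\mathbf a$. This set is compact and convex, and for each such $v$,
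$$\partial R(\mathbf a,\boldsymbol\xi;v)=\min_{g\in\mathcal G(\mathbf a,\boldsymbol\xi)}\langle g,v\rangle .\tag{7}$$
To see this, extend $R$ to the whole space by $\mathbf b\mapsto\max_{\mathbf a'}\{R(\mathbf a',\boldsymbol\xi)-G\sum_h\|a'_h-b_h\|\}$. The extension is concave and has the same Lipschitz bound. Its supergradients at $\mathbf a$ lie in $\mathcal G$, and one of them attains the directional derivative.

**Lemma 2.** Suppose every row of $\hat P$ has full support. There are vectors $m_h$, determined by $\hat P$, $\hat\pi$ and $o_{\le h}$, with $\|m_h\|\le G\sqrt H$ and
$$J(\pi^\star)-J(\hat\pi)\le D\sqrt H\sum_h\mathbb E\|(P_h-\hat P_h)m_h\| .$$
Here $m_h$ is viewed as a function of $\xi_h$, with $o_{<h}$ fixed.

*Proof.* Let $\hat{\mathbb E}$ denote expectation under $\hat P$ and $\hat\pi$. There are finitely many observation histories, and each has positive probability. By Assumption 2, $\mathcal G$ depends only on the complete history $\mathbf o$.

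Let $\mathcal V$ be the compact convex set of directions in which each $v_h\in\mathcal A-a_h$ is a function of $o_{<h}$. For $v\in\mathcal V$ and $t\in[0,1]$, a policy that sees past inputs can simulate $\hat\pi$ and play $\mathbf a+tv$. It does no better than $\hat\pi$ in the model, so $\hat{\mathbb E}\,\partial R(v)\le0$.

By (7) and the minimax theorem, there is one selection $g(\mathbf o)\in\mathcal G(\mathbf o)$ with $\hat{\mathbb E}\langle g,v\rangle\le0$ for all $v\in\mathcal V$. Taking $v$ supported on a single history $o_{<h}$ gives
$$\langle\hat{\mathbb E}[g_h\mid o_{<h}],\,a'-a_h\rangle\le0\qquad\text{for all }a'\in\mathcal A .$$
Set $m_h=\hat{\mathbb E}[g_{\le h}\mid o_{\le h}]$. The tower property gives $\hat P_hm_h=(m_{h-1},\hat{\mathbb E}[g_h\mid o_{<h}])$.

Now take $v=\mathbf a^\star-\mathbf a$, as in Theorem 1. Then
$$\langle\hat P_hm_h,v_{\le h}\rangle\le\langle m_{h-1},v_{<h}\rangle,\qquad R(\mathbf a^\star,\boldsymbol\xi)-R(\mathbf a,\boldsymbol\xi)\le\langle m_H,v\rangle .$$
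These are the two facts used to prove (6). So (6) holds with $\Delta_h=\langle m_h,v_{\le h}\rangle$, and $\|v\|\le D\sqrt H$ gives the claim. ∎

Fix $h$ and put $\ell=|Z|\log|\Xi|$. Consider the potential $\sum_z\mathrm{KL}(P_h(\cdot\mid z)\,\|\,\hat P_h(\cdot\mid z))$, which starts at most $\ell$.

The function $u(\xi)=\langle m_h(\xi),m_h(\xi_h)-\hat P_hm_h\rangle$ satisfies $|u|\le2HG^2$. By Hoeffding's lemma, update (2) lowers the potential by
$$\gamma P_hu-\log\hat P_he^{\gamma u}\ \ge\ \gamma(P_h-\hat P_h)u-2\gamma^2H^2G^4 .$$
Averaged over $\xi_h$, the quantity $(P_h-\hat P_h)u$ equals $\|(P_h-\hat P_h)m_h\|^2$. With $\gamma=\sqrt{\ell/(2K)}/(HG^2)$, we obtain
$$\sum_k\mathbb E\|(P_h-\hat P_h^k)m_h^k\|^2\le2HG^2\sqrt{2K\ell}.$$
Lemma 2 and Cauchy–Schwarz give $\mathrm{CR}(K)\le2^{3/4}GDH^2\ell^{1/4}K^{3/4}$. ∎

### B.2 Lower bound

Let $N=2^q\ge2$ be the largest power of two with $N\le|\Xi|$ and $|Z|N^2\log(|Z|N)\le K$. Identify $N$ of the inputs with $\{0,1\}^q$, and treat the others as copies of $0$. Write $\chi_x(\xi)=(-1)^{x\cdot\xi}$, and let $\mathcal A=[-1,1]$.

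- Step 1 draws a uniform nonzero $x\in\{0,1\}^q$ and stores it in the state.
- Step 2 draws a uniform public signal $z\in Z$. The signals at the other steps are constant.
- Step 3 pays $a_3\chi_x(\xi_3)$ and reveals only $\chi_x(\xi_3)$.

There are no other rewards, so both assumptions hold.

Let $n=|Z|(N-1)$ and $\delta=\frac18\sqrt{n/K}\le\frac18$. For signs $\theta\in\{\pm1\}^n$, put
$$P_3(\xi\mid z)=\frac1N\Big(1+\delta\sum_{x\ne0}\theta_{z,x}\chi_x(\xi)\Big),\qquad\xi\in\{0,1\}^q .$$
Call $\theta$ *valid* if these numbers are nonnegative. By Hoeffding's inequality, a uniform $\theta$ is invalid with probability at most $|Z|N\exp(-32K/(|Z|N^2))\le1/8$.

The last observation is a sign with mean $\delta\theta_{z,x}$, and the loss of an episode is $\delta(1-\theta_{z,x}a_3)$. This experiment makes sense for every $\theta$, valid or not. Flipping one coordinate of $\theta$ changes the law of the data by KL divergence at most $3\delta^2K/n=3/64$, and hence by total variation at most $1/4$.

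For uniform $\theta$, it follows that $\mathbb E[\theta_{z,x}a_3]\le1/4$ in every episode. The average regret is therefore at least $3\delta K/4$. Invalid $\theta$ contribute at most $\delta K/4$. So some valid $\theta$ has regret at least
$$\delta K/2=\tfrac1{16}\sqrt{|Z|(N-1)K}.$$
By maximality of $N$, either $2N>|\Xi|$ or $N^2>K/(4|Z|\log(2K))$. This proves (b). ∎

## C Proof of Theorem 4

Fix a period $h$. Write $S(t)=P_h(\xi>t)$ and $S(t^-)=P_h(\xi\ge t)$, and define $\hat S$ in the same way.

**Lemma 3.** In Example 1, the function $\Delta_h$ from the proof of Theorem 1 satisfies
$$|(P_h-\hat P_h)\Delta_h|\le8GDH\max_{t\le y_h}|S(t)-\hat S(t)|.$$

*Proof.* We use the lattice structure of lost-sales models (Zipkin, 2008) in the following form.

Write $R=\sum_j\alpha_j\sigma_j-\sum_{j=0}^H\beta_js_j$. The coefficients are nonnegative and sum to $G$. Treat $s_0$ as a free variable, with $s_j=s_0$ for $j<0$. Define $F_H(\sigma,s_{0:H})=\alpha_H\sigma-\sum_j\beta_js_j$ and, for all real arguments,
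$$F_{j-1}(\sigma,s_{0:j-1})=\alpha_{j-1}\sigma+\max_{0\le s_j-s_{j-1}\le D}\sum_\xi\hat P_j(\xi)\,F_j\big(\min\{s_{j-L},\sigma+\xi\},s_{0:j}\big).$$
Then $W_h=\sum_{j<h}\alpha_j\sigma_j+F_h(\sigma_h,s_{0:h})$.

By induction, $F_j$ is nondecreasing in $\sigma$ and $G$-Lipschitz in the sup norm. It also satisfies $F_j(\cdot+t\mathbf 1)=F_j+\kappa_jt$ for a constant $\kappa_j$.

Monotonicity lets us write each summand as a maximum of $F_j(\sigma',s_{0:j})$ over $\sigma'\le s_{j-L}$ and $\sigma'\le\sigma+\xi$. Constraints on differences define convex sublattices. Partial maximization over such a set preserves concavity and supermodularity (Topkis, 1978). Hence every $F_j$ has both properties.

At a given point, let $\psi(w)$ be the derivative of $F_h$ in direction $w$. It is positively homogeneous, superadditive and supermodular, and $\psi(w+t\mathbf 1)=\psi(w)+\kappa_ht$. Supermodularity applied to $w$ and $t\mathbf 1$ gives
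$$\psi(w\wedge t\mathbf 1)+\psi((w-t\mathbf 1)^+)\ge\psi(w).$$
Superadditivity gives the reverse inequality. Splitting at each entry of $w$ in turn yields
$$\psi(w)=\kappa_h\min w+\int_{\min w}^{\max w}\psi(\mathbf 1_{\{w>t\}})\,dt .\tag{8}$$

Consider a set $E$ of coordinates. If $E$ omits the $\sigma$ coordinate, supermodularity makes $\psi(\mathbf 1_E)$ nondecreasing in $\sigma$. If $E$ contains it, then $\psi(\mathbf 1_E)=\kappa_h+\psi(-\mathbf 1_{E^c})$ is nonincreasing in $\sigma$. In both cases $|\psi(\mathbf 1_E)|\le G$. By (8), for fixed $w$, the total variation of $\psi(w)$ in $\sigma$ is at most $4G\|w\|_\infty$.

Up to a term independent of $\xi$, we have $\Delta_h(\xi)=\psi(w)$ at the point $(\sigma_h,s_{0:h})$. Here $w$ is the derivative of that point along $v$, so $\|w\|_\infty\le DH$.

- On $\xi<y_h$, the direction $w$ is fixed and $\sigma_h$ increases with $\xi$. The variation there is at most $4GDH$.
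- On $\xi>y_h$, both the point and the direction are fixed.
- The at most two jumps in between each have size at most $2GDH$.

So $\Delta_h$ has variation at most $8GDH$ and is constant above $y_h$. Summation by parts gives the claim. ∎

**Lemma 4.** Let the stock $y^k$ be any function of what happened before the period-$h$ demand of episode $k$. With $\iota=\log(2K|\Xi|)$,
$$\sum_k\mathbb E\max_{t\le y^k}|S(t)-\hat S^k(t)|\le C\big(\iota^{3/2}\sqrt K+\Lambda_0\big).$$

*Proof.* Let $\lambda(u)=P_h(\xi=u\mid\xi\ge u)$, with $\lambda(u)=1$ if the condition has probability zero. We suppress $k$ where possible.

*Step 1: concentration.* For a grid interval $I$, put $b(I)=\sum_{u\in I}b(u)$ and $e(I)=\sum_{u\in I}n(u)\lambda(u)$. Reveal each demand one level at a time. Then $b(I)$ is a sum of Bernoulli variables with compensator $e(I)$. So $\exp\{\gamma(b(I)-e(I))-\gamma^2e(I)\}$ is a supermartingale for $|\gamma|\le1$.

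Take a union bound over $I$, $k$ and $\gamma=\pm2^{-j}$ with $0\le j\le\log_2(K|\Xi|)$. With probability at least $1-1/K$, we always have $|b(I)-e(I)|\le C(\sqrt{\iota e(I)}+\iota)$. Since also $|b(I)-e(I)|\le b(I)+e(I)$, on this event
$$|b(I)-e(I)|\le C\sqrt{\iota\,(b(I)+e(I))}.\tag{9}$$

*Step 2: one episode.* Define
$$X_k=\sum_{u\le y^k}S(u^-)^2\,\frac{\lambda(u)+b(u)/(n(u)\vee1)}{n(u)\vee1},\qquad X'_k=\sum_{u\le y^k:\,n(u)=0}S(u^-)\lambda_0(u).$$
Let $\tau$ be the first grid point with $\hat S(\tau)>2S(\tau)$, or $\infty$ if there is none. Take a grid point $t\le\min\{\tau,y^k\}$. Then $\hat S(u^-)\le2S(u^-)$ for all $u\le t$. Telescoping the two products gives
$$S(t)-\hat S(t)=\sum_{u\le t}\hat S(u^-)\big(\hat\lambda(u)-\lambda(u)\big)\prod_{u<u'\le t}(1-\lambda(u')).\tag{10}$$

First consider the terms with $n(u)>0$. The count at the next grid point is at most $n(u)(1-\hat\lambda(u))$. Hence $\rho(u)=\hat S(u^-)/n(u)$ is nondecreasing in $u$. So is the product in (10).

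Split these terms into the at most $C\iota$ intervals $I_j=\{u\le t:2^j\le n(u)<2^{j+1}\}$. On each of them $\max\rho\le2\min\rho$. Summation by parts and (9) bound the contribution of $I_j$ in absolute value by
$$C\Big(\iota\sum_{u\in I_j}\rho(u)^2\big(b(u)+n(u)\lambda(u)\big)\Big)^{1/2}.$$
By Cauchy–Schwarz, these intervals together contribute at most $C\iota\sqrt{X_k}$.

Next let $E=\{u\le t:n(u)=0\}$. These terms contribute at most $2P_h(E)+2X'_k$, and
$$P_h(E)^2\le2\sum_{u\in E}P_h(u)S(u^-)\le2X_k .$$
We conclude that $|S(t)-\hat S(t)|\le C(\iota\sqrt{X_k}+X'_k)$.

If $\tau<t\le y^k$, both $S(t)$ and $\hat S(t)$ lie in $[0,\hat S(\tau)]$. Since $\hat S(\tau)\le2(\hat S(\tau)-S(\tau))$, the same bound holds with twice the constant.

*Step 3: summing over episodes.* The number $S(u^-)\mathbb I\{u\le y^k\}$ is the conditional probability that episode $k$ reaches $u$. In successive episodes that reach $u$, the indicators of $\xi_h=u$ form an initial segment of an i.i.d. Bernoulli$(\lambda(u))$ sequence. Extending that segment to length $K$ only adds nonnegative terms. Therefore
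$$\mathbb E\sum_kX_k\le\sum_uS(u^-)\lambda(u)\Big(1+\sum_{i=1}^{K}\frac2i\Big)\le3+2\log K .$$
Each level is reached for the first time at most once, so $\mathbb E\sum_kX'_k\le\Lambda_0$. The failure event of Step 1 contributes at most $1$. Cauchy–Schwarz completes the proof. ∎

Theorem 4 follows by summing (6) over episodes and applying Lemmas 3 and 4 in each period. ∎

## D Proofs of impossibility results

**Proof of Proposition 1.** Linear costs preserve both assumptions. If the observation laws agree, then $\mathrm{TV}_h=0$ almost surely for every $h$. So under Assumption 2, Theorem 1 excludes traps.

Conversely, suppose $\boldsymbol\xi$ and $\boldsymbol\xi'$ give the same observations under $\mathbf a$, but $\partial R(\mathbf a,\boldsymbol\xi;v)<\partial R(\mathbf a,\boldsymbol\xi';v)$ for some feasible $v$. Let $\mathbf c$ attain the minimum in (7) for $\boldsymbol\xi$ and $v$. After subtracting the cost $\langle\mathbf c,\cdot\rangle$, the sequence $\mathbf a$ is optimal for $\boldsymbol\xi$. For $\boldsymbol\xi'$, the direction $v$ strictly improves it.

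Let $\hat P$ and $P$ produce $\boldsymbol\xi$ and $\boldsymbol\xi'$ deterministically. Some greedy policy for $\hat P$ plays $\mathbf a$ on $\boldsymbol\xi$. On $\boldsymbol\xi'$ it sees the same observations and plays $\mathbf a$ again. This is a trap. ∎

**Proof of Proposition 2.** In each example, the observations of the greedy policy have the same law under both candidates. The posterior therefore stays uniform.

1. Take one period, $a\in[0,2]$ and reward $\min\{a,\xi\}-2a/3$. The candidates are $\xi=1$ and $\xi=2$. The greedy order is $1$, and sales are $1$ under both. If $\xi=2$, each episode loses $1/3$.

2. Restore the flag and charge $1/2$ for any positive order. The greedy order is $0$, and the flag is raised under both candidates. If $\xi=2$, each episode loses $1/6$.

3. Take two periods with orders in $[0,1]$ and no carry-over. The rewards are $\min\{a_1,\xi_1\}-9a_1/8$ and $\min\{a_2,\xi_2\}-a_2/2$. Let $\xi_1$ be uniform on $\{1,2\}$. The candidates are $\xi_2=\xi_1-1$ and $\xi_2=2-\xi_1$.

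   In the averaged model the two demands are independent. So the greedy policy orders $a_1=0$ and earns $0$ in expectation. Ordering $a_1=1$ reveals $\xi_1$ through the flag, and a policy that knows the model then earns $1/4-1/8$. ∎

**Proof of Proposition 3.** Let $H=1$ and $\Xi=\{1,\dots,N\}$, and let $\mathcal A$ be the simplex. The candidates are the point masses. Put
$$r(a,\xi)=\min\Big\{a_\xi,\ 1-2\max_{j\ne\xi}a_j\Big\},$$
and reveal the reward together with its directional derivatives. Both assumptions hold with $G=2$ and $D=\sqrt2$. Theorem 2 gives the upper bound.

The unique optimal action of candidate $j$ is the vertex $e_j$. If $j\ne\xi$, then $r(a,\xi)=1-2a_j$ near $e_j$. Playing $e_j$ therefore loses $2$ and reveals only that $\xi\ne j$. For uniform $\xi$, the first $\min\{K,\lfloor N/2\rfloor\}$ vertices played all miss with probability at least $1/2$. ∎

## E Proof of Theorem 5

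**Lemma 5.** Fix $h$ and $\zeta$, and write $r=r_h(\cdot,\zeta)$. Let $\Psi$ be concave and continuously differentiable on $[0,M]$, and let $V(x)=\max_y\{r(y-x)+\Psi(y)\}$. Define $\tilde V$ in the same way from $\Psi(y)+ey$, where $e\in\mathbb R$. For $x<M$:

(a) $\partial_+V(x)=v_h(x,y,\zeta,\Psi'(y))$ at any maximizer $y$.

(b) $|\partial_+\tilde V(x)-\partial_+V(x)|\le|e|$.

*Proof.* (a) As in (5), $\partial_+V(x)$ is the supremum of $\partial r(y-x;u-1)+\Psi'(y)u$ over feasible rates of change $u$ of the level. This expression is piecewise linear in $u$, and all its breakpoints and finite endpoints lie in $\{0,1\}$. Optimality of $y$ makes it nondecreasing for $u\le0$ and nonincreasing for $u\ge1$. So the supremum is attained at $u=0$ or $u=1$, which gives (4).

(b) Let $x'=x+\delta\le M$ with $\delta>0$. Let $y$ attain $\tilde V(x)$ and let $y'$ attain $V(x')$. Let $s$ be the projection of $y'-y$ onto $[0,\delta]$.

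Use the level $y+s$ in $\tilde V(x')$ and the level $y'-s$ in $V(x)$. The two new levels lie between the old ones and have the same sum. The same is true of the two trades. So the new choices are feasible, and concavity gives
$$\tilde V(x')+V(x)\ge\tilde V(x)+V(x')-|e|\delta .$$
The same inequality holds with $V$ and $\tilde V$ exchanged. Divide by $\delta$ and let $\delta\downarrow0$. ∎

By backward induction, $V_h^a(\cdot,\zeta)$ is continuously differentiable with derivative $\mu_h$. Indeed, Lemma 5(a) bounds the slopes of $V_{h+1}$. Dominated convergence then shows that (3) is the right derivative of the Lipschitz function $V^a_h$, and (3) is continuous by assumption.

**One episode.** Put
$$e_h=\hat\mu_h-\mu_h(y_h,\zeta_h),\qquad\tilde e_h=\varphi_h^\top(\hat w_h-w_h),\qquad\tilde e_{H+1}=0 .$$
Then $|e_h-\tilde e_h|\le\varepsilon$.

The level $y_h$ satisfies the first-order condition for the concave objective $r_h(y-x_h,\zeta_h)+V_h^a(y,\zeta_h)+e_hy$. It therefore maximizes that objective, with two consequences.

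First, $y_h$ loses at most $M|e_h|$ in optimal action value. Regret is the expected sum of these losses. With $\mathcal E_h=\mathbb E\sum_k(\tilde e_h^k)^2$, this gives
$$\mathrm{CR}(K)\le M\sum_h\big(\sqrt{K\mathcal E_h}+\varepsilon K\big).\tag{11}$$

Second, Lemma 5 gives $|\hat v_h-\partial_+V_h(x_h,\zeta_h)|\le|e_h|$ for $h\ge2$. Here $x_h<M$ because demand is positive. Comparing $Y_h$ with the random variable inside (3), we obtain
$$Y_h-\hat\mu_h=\nu_h+b_h-\tilde e_h,\qquad|b_h|\le|\tilde e_{h+1}|+2\varepsilon .$$
The term $\nu_h$ has mean zero given everything up to the choice of $y_h$.

**The potential.** Consider $\|\hat w_h-w_h\|_{A_h}^2$, which starts at most $B^2$. Projection does not increase it, and $|Y_h-\hat\mu_h|\le3B$. So one update raises it by at most
$$\tilde e_h^2+2(H+1)\,\tilde e_h(Y_h-\hat\mu_h)+9(H+1)^2B^2\|\varphi_h\|^2_{A_h^{-1}},$$
where $A_h$ is the updated matrix.

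Sum over episodes and take expectations. The terms containing $\nu_h$ vanish. Use $2\tilde e_hb_h\le\tilde e_h^2+b_h^2$ and $\sum_k\|\varphi_h\|^2_{A_h^{-1}}\le\log\det A_h\le d\log(1+K)$. This yields
$$H\mathcal E_h\le(H+1)\,\mathbb E\sum_kb_h^2+CH^2B^2d\log(1+K).$$
Since $b_h^2\le(1+1/H)\tilde e_{h+1}^2+4(H+1)\varepsilon^2$,
$$\mathcal E_h\le(1+1/H)^2\mathcal E_{h+1}+CH\big(B^2d\log(1+K)+K\varepsilon^2\big).$$
We have $\mathcal E_{H+1}=0$ and $(1+1/H)^{2H}<8$. Hence $\mathcal E_h\le CH^2(B^2d\log(1+K)+K\varepsilon^2)$ for every $h$. Substituting in (11) proves the theorem. ∎
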